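# Identifying Sequential and Concurrent Cognitive Processes in Critical-Path Networks by Multi-level Regression of Reaction Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reaction times are regressed on experimental factors in order to learn how the underlying mental processes are organized. The standard criteria separate sequential from concurrent processes in series-parallel networks, but can fail in the presence of a Wheatstone bridge. We treat critical-path networks of arbitrary shape, with unknown unmanipulated processes and with responses missing according to an unknown function of the reaction time.

Suppose that each factor acts on one process, through likelihood ratios that are analytic at zero and linearly independent across levels. Suppose also that the joint density of the durations on recorded trials is comparable, near the origin, to a product of powers. Then an explicit statistic decides which manipulated processes are sequential. It uses $O(\ell)$ levels per factor, where $\ell$ is determined by the exponents and the comparability constant. Under Lipschitz conditions, a recursive kernel estimator finds the answer with a stretched-exponentially small error probability. The order $\ell$ is optimal in this class, which allows dependent unmanipulated durations.

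For independent manipulated durations in unknown monotone one-parameter exponential families, with a positive propensity score and a support condition, an arbitrarily small range of each factor suffices. If, moreover, all durations can be arbitrarily short and the sufficient statistics are bounded below, the distribution of each manipulated duration is identified.

**Keywords** regression function estimation, mental architecture, selective influence, Wheatstone bridge, stochastic approximation algorithm, missing data.

**AMS 2010 subject classifications** 62G08, 62L20, 62P15, 91E10.

## 1. Introduction

Slama, Slaoui, Le Du and Perret [14] regress the time needed to start writing a word on four covariates, each meant to index one level of cognitive processing. Their estimator is non-parametric and recursive, and a reaction time may be missing with a probability that depends on its value. Their aim is to describe the processes themselves. This raises a question that the estimation of a regression function leaves open: what does such a regression determine about processes that are never observed?

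Sternberg [16] observed that factors acting on different stages of a serial system have additive effects on the mean reaction time. Schweickert [10] passed to critical-path networks, in which the processes are only partially ordered. For random durations, Schweickert and Townsend [13] proved that concurrent processes produce subadditive effects. They also found the obstacle to a converse: sequential processes in a Wheatstone bridge can produce subadditive effects too. The ambiguity can be removed if the experimenter is able to prolong both processes sufficiently [10, 11].

Later criteria use whole distributions. They concern fixed composition rules [3], purely serial or parallel systems [18, 19], and series-parallel networks [4, 12, 20], which contain no bridge. Several of them allow first-terminating (OR) gates and forms of dependence that are not treated here. Reaction time distributions in a specified general network can be computed under parametric assumptions [6]. To our knowledge, no earlier result identifies the arrangement of processes non-parametrically in an arbitrary critical-path network without long prolongations, even with complete data.

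We prove such a result, under the assumptions of Section 2.

- With analytic, linearly independent likelihood ratios, and power-law behavior of complexity $\ell$ near the origin, $\lceil 7\ell\rceil+5$ levels per factor decide which pairs are sequential (Theorem 1). Under Lipschitz conditions, a recursive kernel estimator makes this decision consistently (Theorem 2).
- For independent durations in unknown monotone exponential families, with a positive propensity score, a support condition replaces the power-law condition (Theorem 3). With two further conditions at the origin, the law of each manipulated duration is identified (Theorem 4).
- In the class of Theorem 1, a number of levels proportional to $\ell$ is necessary. In particular, the usual $2\times2$ design does not suffice (Theorem 5).

The idea behind Theorem 1 is that a suitable linear contrast of many levels imitates a long prolongation. It concentrates on trials in which one process takes almost all the available time. Two concurrent processes can do this on the same trial, whereas two sequential processes cannot. The contrast can be computed from the observable distributions.

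Identification from short durations is a classical device in econometrics [5, 7]. The use of covariates that are excluded from an outcome-dependent missingness mechanism is also established [2, 17]. Theorem 4 is related to non-linear independent component analysis with auxiliary variables [8]. There the latent vector is observed through an injective map, while here it is observed through a single number.

### Presentation of the method

A task consists of processes $1,\dots,M$, partially ordered by $\prec$, with non-negative durations $D=(D_1,\dots,D_M)$. A process starts when all its predecessors have finished. The reaction time is
$$T=t_0+\Phi(D),\qquad \Phi(u)=\max_{\Gamma}\sum_{e\in\Gamma}u_e, \tag{1}$$
where $\Gamma$ runs over the chains of $\prec$ and $t_0\ge0$ is a constant. The covariate is $X=(X_1,\dots,X_d)$, with $2\le d\le M$, and $X_i$ acts on process $i$. The remaining processes are called hidden.

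As in [14], we observe independent copies of $(X,\delta,Y)$, where $\delta$ indicates a recorded response and $Y=\delta T$. We suppose that
$$\mathbb P[\delta=1\mid X,D]=\psi(T).$$
The number $M$, the order, $t_0$, the laws of the durations and the propensity score $\psi$ are all unknown. We work with the observable regression function
$$Q(t,x)=\mathbb E\big[\delta\,\mathbb 1_{\{Y\le t\}}\mid X=x\big].$$

Fix levels $x_i^0,\dots,x_i^N$ for each factor, and put $x^0=(x_1^0,\dots,x_d^0)$. For a pair $i\ne j$, let $x^{ab}$ be obtained from $x^0$ by setting factor $i$ to $x_i^a$ and factor $j$ to $x_j^b$. Set
$$\mathbf Q(t)=\big(Q(t_0+t,x^{ab})\big)_{0\le a,b\le N},\qquad \mathbf e=(1,0,\dots,0)^\top .$$
Under our assumptions for this construction, $t_0=\inf\{t:Q(t,x^0)>0\}$, so this matrix is observable. Define the contrast $\mathbf c_i(t)\in\mathbb R^{N+1}$ by
$$\mathbf c_i(t)^\top y=\det\big[\,y,\ \mathbf Q(t^2)\mathbf e,\ \mathbf Q(t^3)\mathbf e,\dots,\ \mathbf Q(t^{N+1})\mathbf e\,\big],\qquad y\in\mathbb R^{N+1}. \tag{2}$$
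Define $\mathbf c_j(t)$ in the same way from $\mathbf Q^\top$. Our statistic is
$$\rho_{ij}(t)=\frac{\big(\mathbf c_i(t)^\top\mathbf Q(t)\,\mathbf c_j(t)\big)\,\big(\mathbf e^\top\mathbf Q(t)\,\mathbf e\big)}{\big(\mathbf c_i(t)^\top\mathbf Q(t)\,\mathbf e\big)\,\big(\mathbf e^\top\mathbf Q(t)\,\mathbf c_j(t)\big)}. \tag{3}$$

To estimate $Q$, we use the stochastic approximation scheme of [9, 14] with stepsize $1/n$ and without propensity weights. Starting from $m_0=f_0=0$, let
$$m_n(t,x)=\Big(1-\frac1n\Big)m_{n-1}(t,x)+\frac{\delta_n\mathbb 1_{\{Y_n\le t\}}}{nh_n^d}\,\mathbf K\Big(\frac{x-X^{(n)}}{h_n}\Big), \tag{4}$$
where $(X^{(n)},\delta_n,Y_n)$ is the $n$-th observation. Let $f_n(x)$ follow the same recursion with $\delta_n\mathbb 1_{\{Y_n\le t\}}$ replaced by $1$. Put $Q_n=m_n/f_n$ and $\widehat t_n=\min\{Y_k:k\le n,\ \delta_k=1\}$.

Finally, let $\widehat\rho_{ij,n}$ be (3) at $t=1/\log n$, with $(Q,t_0)$ replaced by $(Q_n,\widehat t_n)$. Undefined quantities are set to zero.

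## 2. Notations and assumptions

We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation given $X=x^0$, and $\nu(F)=\int F\,d\nu$. The notation $A\asymp B$ means that $A/B$ stays between two positive constants.

**Definition 1**
Two processes are *sequential* if they are comparable for $\prec$, and *concurrent* otherwise. The *architecture* is the set of sequential pairs in $\{1,\dots,d\}$. A quantity is *identified* in a class of models if it is the same for any two models of the class that have the same function $Q$.

The direction of $\prec$ cannot be identified, since reversing it leaves $\Phi$ unchanged. When $M=d$, the architecture determines the chains, and hence the whole function $\Phi$.

The following lemma will be used in Section 3.5.

**Lemma 1**
Let $(F_\iota)$ and $(\widetilde F_\iota)$ be families of real-analytic functions on $(0,\infty)$, with the same index set. Suppose that:

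(i) neither family has a critical point common to all its members;

(ii) for some index, $F_\iota$ and $\widetilde F_\iota$ are positive and tend to $0$ at infinity.

Let $\tau:(0,1)\to(0,\infty)$ be continuous and increasing, with $F_\iota=\widetilde F_\iota\circ\tau$ for all $\iota$. Then $\tau$ extends to a continuous increasing function on $(0,\infty)$ that satisfies the same identities and tends to infinity.

*Proof*
By (i), a continuous solution $\tau$ on an interval is locally of the form $\widetilde F_\iota^{-1}\circ F_\iota$, and is therefore analytic. By (i) and the chain rule, $\tau'$ never vanishes. Continuous extensions are thus unique and increasing. Let $(0,\theta^*)$ be the maximal interval of extension.

Suppose that $\theta^*<\infty$. By (ii), $\tau^*=\tau(\theta^*-)$ is finite. Choose $\iota$ with $\widetilde F_\iota'(\tau^*)\ne0$. Using the local inverse at $\tau^*$, the function $\widetilde F_\iota^{-1}\circ F_\iota$ continues $\tau$ analytically past $\theta^*$. All the other identities persist by the identity theorem, which contradicts maximality. Hence $\theta^*=\infty$, and (ii) forces $\tau\to\infty$. □

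We use two separate sets of assumptions.

**Assumptions for finitely many levels:**

$(A_1)$ (Selective influence.) The law of $D$ given $X=x$ has density $\prod_{i=1}^d r_i(x_i,u_i)$ with respect to its law under $\mathbb P_0$, where $r_i\ge0$ and $r_i(x_i^0,\cdot)=1$.

$(A_2)$ For each $i\le d$, the functions $r_i(x_i^a,\cdot)$, $0\le a\le N$, agree near $0$ with linearly independent convergent power series.

$(A_3)$ There are $\alpha_1,\dots,\alpha_M\ge1$, $c_0>0$ and $L\ge1$ such that, on a neighborhood of the origin in $[0,\infty)^M$,
$$c_0\,\mu\ \le\ \mathbb P_0[D\in\cdot\,,\ \delta=1]\ \le\ Lc_0\,\mu,\qquad \mu(du)=\prod_{e=1}^M u_e^{\alpha_e-1}\,du .$$
We put $\kappa=\sum_e\alpha_e$, and $\ell$ denotes an upper bound for $\kappa+\log_2L$.

$(A_4)$ The kernel $\mathbf K$ is a bounded probability density with compact support, and $h_n=n^{-\xi}$ with $0<\xi<1/d$. Near each point $x^{ab}$, $X$ has a positive Lipschitz density $f$, and $Q(t,\cdot)$ is Lipschitz uniformly in $t$.

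Assumption $(A_1)$ holds when the manipulated durations are independent of each other and of the hidden vector, each factor changes only its own duration, and the likelihood ratios $r_i$ exist.

Assumption $(A_2)$ imposes no parametric form, and it allows the effects of the factors to be arbitrarily small. It holds, for example, for gamma laws with a common shape and distinct rates.

For independent gamma durations with shapes $\alpha_e\ge1$, and $\psi(t_0+)>0$, assumption $(A_3)$ holds with any $\ell>\kappa$. Nothing is required of $\psi$ away from $t_0$, so unknown time-outs are allowed.

**Assumptions for exponential families:**

$(B_1)$ Given $X=x$, the variables $D_1,\dots,D_d$ and the vector $W=(D_{d+1},\dots,D_M)$ are independent. The law of $W$ does not depend on $x$, and its support has a least element for the coordinatewise order. Under $\mathbb P_0$, each $D_i$, $i\le d$, has no atom and has support $[\underline u_i,\infty)$.

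$(B_2)$ Each $x_i$ ranges over an interval $[x_i^0,x_i^1]$ of positive length. The law of $D_i$ given $X=x$ has density
$$r_i(x_i,u)=\exp\{\theta_i(x_i)s_i(u)\}/Z_i(x_i)$$
with respect to its law under $\mathbb P_0$. The unknown functions $\theta_i$ on $[x_i^0,x_i^1]$ and $s_i$ on $(\underline u_i,\infty)$ are continuous and strictly increasing. We normalize $\theta_i(x_i^0)=0$ and $\theta_i(x_i^1)=1$.

$(B_3)$ $\psi(t)>0$ for all $t$.

In $(B_2)$, the levels are oriented so that a higher level slows the process. The assumption covers factors that change the rate or the shape of a gamma law, the location of a log-normal law, or the drift or the threshold of an inverse Gaussian law. It also covers proportional hazards with an unknown positive baseline hazard. The coordinates of $W$ may be dependent.

## 3. Main results

We begin with two propositions. The first separates the two kinds of pairs through latent moments. The second shows that these moments can be reached from $Q$.

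### 3.1. Moments on the chain polytope

Let $\mathcal P=\{u\in[0,\infty)^M:\Phi(u)\le1\}$, the chain polytope of Stanley [15]. Note that $\mathcal P\subset[0,1]^M$ and $\mu(t\mathcal P)=t^\kappa\mu(\mathcal P)$.

**Proposition 1**
Let $\mu$, $L$ and $\ell$ be as in $(A_3)$. Let $\nu$ be a probability measure on $\mathcal P$ such that $c\mu\le\nu\le Lc\mu$ on $\mathcal P$, for some $c>0$. Then
$$\nu(u_i^k)\ge4^{-\ell}(3/4)^k,\qquad k\ge0. \tag{5}$$
Moreover, for $k,l\ge N$, the ratio $R=\nu(u_i^ku_j^l)/\big(\nu(u_i^k)\nu(u_j^l)\big)$ satisfies:

1. $R\le2\cdot4^{\ell}(2/3)^N$ if $i$ and $j$ are sequential;
2. $R\ge4^{-\ell}$ if $i$ and $j$ are concurrent.

*Proof*
Translate $\frac14\mathcal P$ by $\frac34$ in the $i$-th coordinate. The resulting set lies in $\mathcal P\cap\{u_i\ge3/4\}$. The density of $\mu$ is non-decreasing in each coordinate, so this set has $\mu$-measure at least $4^{-\kappa}\mu(\mathcal P)$. Hence $\nu(u_i\ge3/4)\ge L^{-1}4^{-\kappa}\ge4^{-\ell}$, which gives (5).

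If $i$ and $j$ are sequential, then $u_i+u_j\le1$ on $\mathcal P$. Therefore
$$u_i^ku_j^l\le2^{-k}u_j^l+2^{-l}u_i^k .$$
It follows that $R\le2^{-k}/\nu(u_i^k)+2^{-l}/\nu(u_j^l)$, and (5) gives the first claim.

For concurrent $i$ and $j$, we use an exchange argument in the spirit of the four functions inequality [1]. Given $(u,v)\in\mathcal P^2$, put
$$S=\{j\}\cup\{e\ne i,j:\ v_e<u_e\},$$
and obtain $(z,z')$ from $(u,v)$ by exchanging the coordinates in $S$. Then $z_i=u_i$, $z_j=v_j$, and $z_e=\min(u_e,v_e)$ otherwise.

Every chain omits $j$ or omits $i$. Along the chain, $z\le u$ in the first case and $z\le v$ in the second. Thus $z\in\mathcal P$. Also $z'\le u+v$, so $z'\in2\mathcal P$. For each of the $2^{M-2}$ possible sets $S$, the exchange preserves $\mu\otimes\mu$. Summing over $S$, we obtain
$$\int_{\mathcal P}u_i^k\,d\mu\int_{\mathcal P}v_j^l\,d\mu\ \le\ 2^{M-2}\,2^{\kappa}\mu(\mathcal P)\int_{\mathcal P}z_i^kz_j^l\,d\mu .$$
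Since $M\le\kappa$, the comparison of $\nu$ with $\mu$ yields $R\ge L^{-2}4^{-\kappa}\ge4^{-\ell}$. □

### 3.2. Asymptotic behavior of the contrasts

Put $q(t)=Q(t_0+t,x^0)$ and $\mathbf r_i(u)=(r_i(x_i^a,u))_{0\le a\le N}$. Let $\mathbb E^t$ denote $\mathbb E_0$ conditional on $\{\delta=1,\ T\le t_0+t\}$, and let $\nu_t$ be the corresponding law of $D/t$.

By $(A_3)$, for small $t$ we have $q(t)\asymp t^\kappa$, and $\nu_t$ satisfies the hypothesis of Proposition 1. By $(A_1)$,
$$\mathbf Q(t)=q(t)\,\mathbb E^t\big[\mathbf r_i(D_i)\,\mathbf r_j(D_j)^\top\big],\qquad \mathbf Q(t)\mathbf e=q(t)\,\mathbb E^t[\mathbf r_i(D_i)]. \tag{6}$$

**Proposition 2**
Let $(A_1)$–$(A_3)$ hold. There are an integer $k\ge N$ and numbers $\lambda_i(t)$ such that, as $t\downarrow0$,
$$\mathbf c_i(t)^\top\mathbf r_i(tu)=\lambda_i(t)\big(u^k+O(t)\big)\quad\text{uniformly in }u\in[0,1].$$
For small $t$, $|\lambda_i(t)|$ is bounded below by a fixed power of $t$. The same holds for $j$, with an integer $l\ge N$.

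*Proof*
By $(A_2)$ and Gaussian elimination, there is an invertible matrix $A$ such that $\varphi=A\mathbf r_i$ has components
$$\varphi_a(u)=u^{k_a}(1+O(u)),\qquad k_0>k_1>\dots>k_N\ge0 .$$
The exponents are integers, so $k_0\ge N$. By (2) and (6),
$$\mathbf c_i(t)^\top\mathbf r_i(tu)=\frac{\prod_{b=1}^Nq(t^{b+1})}{\det A}\ \det\Big[\varphi(tu),\ \mathbb E^{t^2}\varphi(D_i),\dots,\ \mathbb E^{t^{N+1}}\varphi(D_i)\Big].$$
Index the rows and columns of the last matrix by $0,\dots,N$. Its $(a,b)$ entry is $O(t^{(b+1)k_a})$, uniformly in $u$. For $b\ge1$, (5) shows that the entry is exactly of this order.

By the strict rearrangement inequality, the integer $\sum_b(b+1)k_{\pi(b)}$ is minimized over permutations $\pi$ only by the identity. Every other term of the determinant therefore carries at least one more power of $t$. The determinant equals
$$t^{k_0}\prod_{b=1}^N\mathbb E^{t^{b+1}}[\varphi_b(D_i)]\ \big(u^{k_0}+O(t)\big).$$
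We take $k=k_0$ and collect the factors that do not depend on $u$ into $\lambda_i(t)$. Each of them has the exact order of a power of $t$. □

### 3.3. Identification of the architecture

Set $\gamma_N=(2/3)^{N/2}$.

**Theorem 1**
Let $(A_1)$–$(A_3)$ hold with $N\ge7\ell+4$. For every pair $i\ne j$ in $\{1,\dots,d\}$:

1. if $i$ and $j$ are sequential, then $\limsup_{t\downarrow0}\rho_{ij}(t)\le\frac89\gamma_N$;
2. if $i$ and $j$ are concurrent, then $\liminf_{t\downarrow0}\rho_{ij}(t)\ge\frac94\gamma_N$.

In particular, the architecture is identified in this class, whatever the partial order.

*Proof*
Insert (6) and Proposition 2 into (3). The factors $q(t)$, $\lambda_i(t)$ and $\lambda_j(t)$ cancel. By (5), the moments in the denominator stay away from zero. Hence
$$\rho_{ij}(t)=\frac{\nu_t(u_i^ku_j^l)}{\nu_t(u_i^k)\,\nu_t(u_j^l)}+O(t).$$
Since $(3/2)^7>16$, the condition on $N$ gives $4^\ell\gamma_N\le4/9$. The two bounds of Proposition 1 then become
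$$2\cdot4^\ell\gamma_N^2\le\tfrac89\gamma_N\qquad\text{and}\qquad4^{-\ell}\ge\tfrac94\gamma_N .$$
Finally, $t_0$ and $\rho_{ij}$ are functions of $Q$. □

### 3.4. Consistency of the recursive estimator

We declare $i$ and $j$ sequential when $\widehat\rho_{ij,n}<\gamma_N$.

**Theorem 2**
Let $(A_1)$–$(A_4)$ hold with $N\ge7\ell+4$. There are constants $C$ and $n_0$, depending on the model and on the estimator's parameters, such that for $n\ge n_0$,
$$\mathbb P[\text{the estimated architecture is wrong}]\le\exp\big(-n^{1-\xi d}/(\log n)^C\big).$$
Consequently, almost surely, the estimated architecture is correct for all large $n$.

*Proof*
It suffices to treat one pair. Put $\varepsilon=1/\log n$. By Proposition 2, (5) and (6), the denominator of $\rho_{ij}(\varepsilon)$ has absolute value at least $\varepsilon^J$, for some fixed $J\ge1$ and all large $n$. Put $s=\varepsilon^{2J+1}$.

Fix a point $x=x^{ab}$ and a deterministic time $t$. By (4), $m_n(t,x)$ is the average of $n$ independent non-negative terms. Their values and their variances are $O(n^{\xi d})$. By $(A_4)$,
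$$\mathbb E\,m_n(t,x)=Q(t,x)f(x)+O(n^{-\xi}),$$
uniformly in $t$, and $n^{-\xi}=o(s)$. The analogous statements hold for $f_n(x)$. Bernstein's inequality and $f(x)>0$ give
$$\mathbb P\big[|Q_n(t,x)-Q(t,x)|>s\big]\le4\exp(-cn^{1-\xi d}s^2). \tag{7}$$

Next, $(A_4)$ shows that $Q(t_0+s,\cdot)\ge q(s)/2$ on a ball around $x^0$ whose radius is of order $q(s)$. Thus $\mathbb P[\delta=1,T\le t_0+s]\ge cs^{\kappa(d+1)}$, and
$$\mathbb P\big[\text{no recorded response lies in }[t_0,t_0+s]\big]\le\exp(-cns^{\kappa(d+1)}). \tag{8}$$

Apply (7) at the points $x^{ab}$ and at the times $t_0+v$ and $t_0+v+s$, for $v\in\{\varepsilon,\dots,\varepsilon^{N+1}\}$. Outside the event in (8), monotonicity in time gives
$$Q_n(t_0+v,x)\le Q_n(\widehat t_n+v,x)\le Q_n(t_0+v+s,x).$$
By $(A_1)$–$(A_3)$,
$$Q(t_0+v+s,x)-Q(t_0+v,x)=O\big((v+s)^\kappa-v^\kappa\big)=O(s).$$
Outside these finitely many exceptional events, every matrix entry used in (3) is therefore estimated with error $O(s)$.

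The numerator and the denominator of (3) are fixed polynomials in these entries, which lie in $[0,1]$. Hence
$$\widehat\rho_{ij,n}-\rho_{ij}(\varepsilon)=O(s\,\varepsilon^{-2J})=O(\varepsilon).$$
Theorem 1 shows that the decision is then correct for large $n$. The bound follows from (7) and (8), and the last assertion follows from the Borel–Cantelli lemma. □

### 3.5. The architecture under exponential families

Assumption $(A_3)$ excludes inverse Gaussian and log-normal durations, as well as processes with their own positive minimal durations. The next theorem covers these cases.

Under $(B_1)$, the support of $D$ has a least element $\underline u$. Put
$$t_*=t_0+\Phi(\underline u),\qquad \beta_i=t_0+\max_{\Gamma\ni i}\sum_{e\in\Gamma\setminus\{i\}}\underline u_e .$$
Then $\underline u_i+\beta_i\le t_*$. By $(B_3)$, $t_*=\inf\{t:Q(t,x^0)>0\}$.

**Lemma 2**
Let $(B_1)$ and $(B_3)$ hold, and let $t>t_*$. On $\{T\le t\}$ we have $D_i\le t-\beta_i$ almost surely. If $S\subset\{1,\dots,d\}$ is a singleton or a concurrent pair, then for every $\epsilon>0$,
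$$\mathbb P_0\big[\delta=1,\ T\le t,\ D_i>t-\beta_i-\epsilon\text{ for all }i\in S\big]>0 .$$

*Proof*
The first claim follows from $T\ge D_i+\beta_i$. For the second, we may take $\epsilon<t-t_*$. Replace the coordinates $i\in S$ of $\underline u$ by $t-\beta_i-\epsilon/2$. The resulting point $u$ lies in the support of $D$. Each chain meets $S$ at most once, so $t_0+\Phi(u)<t$. A small neighborhood of $u$ has positive probability, and $\psi>0$. □

**Theorem 3**
The architecture is identified in the class of models satisfying $(B_1)$–$(B_3)$, however short the intervals $[x_i^0,x_i^1]$ are.

*Proof*
Fix $i\ne j$. For $t>t_*$ and $\theta,\eta\ge0$, let
$$\Lambda_t(\theta,\eta)=\mathbb E_0\big[e^{\theta s_i(D_i)+\eta s_j(D_j)}\,\psi(T)\,\mathbb 1_{\{T\le t\}}\big].$$
On $\{T\le t\}$, both $s_i(D_i)$ and $s_j(D_j)$ are bounded above. Thus $\Lambda_t$ is positive and finite, and it is real-analytic in each argument on $(0,\infty)$. By Lemma 2, as $\theta+\eta\to\infty$,
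$$\log\Lambda_t(\theta,\eta)=\theta s_i(t-\beta_i)+\eta s_j(t-\beta_j)+o(\theta+\eta). \tag{9}$$
This holds along the two axes in every model, and on the whole quadrant if $i$ and $j$ are concurrent.

*Step 1: there is no common critical point.* Fix $t_2>t_1>t_*$. Suppose that $\theta>0$ is a critical point of $\Lambda_t(\cdot,0)/\Lambda_{t_2}(\cdot,0)$ for every $t>t_*$. Then there is a constant $c$ such that $\chi(u)=(s_i(u)-c)e^{\theta s_i(u)}$ satisfies
$$\mathbb E_0\big[\chi(D_i)\psi(T)\mathbb 1_{\{T\le t\}}\big]=0\quad\text{for all }t.$$
Here $\chi(D_i)$ is bounded on each event $\{T\le t\}$. Conditioning on $T$ and using $\psi>0$, we may remove $\psi$. This gives
$$\mathbb E_0[\chi(D_i)H_t(D_i)]=0,\qquad H_t(u)=\mathbb P_0[T\le t\mid D_i=u].$$

By independence, $H_t(u)$ is non-increasing in $u$, and it increases to $1$ as $t\to\infty$. The negative part of $\chi$ is bounded, so monotone convergence shows that $\chi(D_i)$ is integrable with mean zero. Hence $\chi$ is negative before some point $u_0>\underline u_i$ and positive after it.

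The variable $\chi(D_i)\big(H_t(D_i)-H_t(u_0)\big)$ is thus non-positive with mean zero. It follows that $H_t(D_i)$ is almost surely constant. For $t>t_*$ this is impossible: its mean is positive, and it vanishes on $\{D_i>t\}$, which has positive probability.

*Step 2: continuation.* Take a second model, marked with tildes, with the same $Q$. It has the same $t_*$. The maps $\tau_i=\widetilde\theta_i\circ\theta_i^{-1}$ and $\tau_j=\widetilde\theta_j\circ\theta_j^{-1}$ are increasing homeomorphisms of $[0,1]$. With the other factors at their reference levels, equality of the regression functions gives
$$\Lambda_t(\theta,\eta)=\zeta_i(\theta)\zeta_j(\eta)\,\widetilde\Lambda_t\big(\tau_i(\theta),\tau_j(\eta)\big),\qquad t>t_*, \tag{10}$$
on $[0,1]^2$. The functions $\zeta_i,\zeta_j$ are positive and equal to $1$ at $0$.

Consider the two families, indexed by $t>t_*$ and $\eta\in[0,1]$,
$$F_{t,\eta}=\frac{\Lambda_t(\cdot,\eta)}{\Lambda_{t_2}(\cdot,0)},\qquad \widetilde F_{t,\eta}=\zeta_j(\eta)\,\frac{\widetilde\Lambda_t(\cdot,\tau_j(\eta))}{\widetilde\Lambda_{t_2}(\cdot,0)} .$$
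They satisfy $F_{t,\eta}=\widetilde F_{t,\eta}\circ\tau_i$ on $(0,1)$. Step 1 gives condition (i) of Lemma 1. By (9),
$$\log F_{t_1,0}(\theta)\sim-c_1\theta,\qquad \log\widetilde F_{t_1,0}(\theta)\sim-\widetilde c_1\theta,$$
with $c_1,\widetilde c_1>0$, which gives condition (ii). So $\tau_i$ extends to $[0,\infty)$, and $\tau_i(\theta)\sim(c_1/\widetilde c_1)\theta$.

With $\zeta_i(\theta)=\Lambda_{t_2}(\theta,0)/\widetilde\Lambda_{t_2}(\tau_i(\theta),0)$, identity (10) now holds on $[0,\infty)\times[0,1]$. Repeat the argument in the second variable, with indices $t>t_*$ and $\theta\ge0$. Then (10) holds on $[0,\infty)^2$, and $\tau_j(\eta)\asymp\eta$ at infinity.

*Step 3: comparison.* Fix $t>2t_*$ and set
$$\varrho(\theta,\eta)=\frac{\Lambda_t(\theta,\eta)\Lambda_t(0,0)}{\Lambda_t(\theta,0)\Lambda_t(0,\eta)} .$$
By (10), $\varrho(\theta,\theta)=\widetilde\varrho(\tau_i(\theta),\tau_j(\theta))$. If the pair is concurrent in the second model, (9) and Step 2 give $\log\varrho(\theta,\theta)=o(\theta)$.

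If the pair is sequential in the first model, then $\min(D_i,D_j)\le t/2$ on $\{T\le t\}$. Therefore
$$\varrho(\theta,\theta)\le\frac{e^{\theta s_i(t/2)}}{\Lambda_t(\theta,0)}+\frac{e^{\theta s_j(t/2)}}{\Lambda_t(0,\theta)} .$$
We have $\underline u_i<t/2<t-\beta_i$, and likewise for $j$. By (9), the right-hand side decreases exponentially in $\theta$. The two conclusions are incompatible, so the two models agree on every pair. □

### 3.6. Identification of the latent durations

**Theorem 4**
Consider the models satisfying $(B_1)$–$(B_3)$ with $\underline u=0$ and $s_i(0+)>-\infty$ for all $i\le d$. In this class, the following are identified for every $x$:

1. the law of each $D_i$, $i\le d$, given $X=x$;
2. the joint law of $(D_1,\dots,D_d,T)$ given $X=x$ and $\delta=1$.

*Proof*
Adding a constant to $s_i$ changes only $Z_i$, so we normalize $s_i(0+)=0$. Here $t_0=t_*=\beta_i$, and this number is identified. For $x$ differing from $x^0$ only in coordinate $i$, the function $Q$ gives
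$$V_t(x_i)=\frac{Q(t_0+t,x)}{Q(t_0+t,x^0)}=\frac{\mathbb E^t\big[e^{\theta_i(x_i)s_i(D_i)}\big]}{Z_i(x_i)} .$$
Under $\mathbb E^t$ we have $0<s_i(D_i)\le s_i(t)$, and $s_i(t)\to0$ as $t\downarrow0$. Hence $V_t(x_i)\to1/Z_i(x_i)$, which identifies $Z_i$. Moreover,
$$Z_i(x_i)V_t(x_i)-1=\theta_i(x_i)\,\mathbb E^t[s_i(D_i)]\,(1+o(1)).$$
Since $\theta_i(x_i^1)=1$, we obtain
$$\theta_i(x_i)=\lim_{t\downarrow0}\frac{Z_i(x_i)V_t(x_i)-1}{Z_i(x_i^1)V_t(x_i^1)-1}.$$

With all the $\theta_i$ and $Z_i$ known, $Q$ gives
$$\mathbb E_0\Big[\exp\Big(\sum_{i\le d}\vartheta_is_i(D_i)\Big)\,\delta\,\mathbb 1_{\{T\le t\}}\Big]\qquad\text{for all }\vartheta\in[0,1]^d\text{ and all }t.$$
By uniqueness of Laplace transforms, this determines the joint measure of $(s_1(D_1),\dots,s_d(D_d),T)$ on $\{\delta=1\}$ under $\mathbb P_0$.

By Lemma 2, the essential supremum of $s_i(D_i)$ on $\{\delta=1,T\le t_0+t\}$ is $s_i(t)$. Thus the function $s_i$ is identified. Inverting the $s_i$ and weighting by the known densities $r_i$ proves the second claim.

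Finally, $Z_i\circ\theta_i^{-1}$ is the moment generating function of $s_i(D_i)$ under $\mathbb P_0$ on $[0,1]$. It determines the law of $s_i(D_i)$, hence that of $D_i$ at $x^0$, and then at every $x$. □

The condition $s_i(0+)>-\infty$ holds when the factor changes a rate, a drift or a hazard multiplier. It cannot be dropped. Consider gamma stages in series with a common rate, and a factor acting on a shape, so that $s_i$ is a multiple of $\log u$. A constant part of that shape can be moved to a hidden stage without changing the law of $T$.

## 4. Selection of the number of levels

Theorem 1 uses far more than two levels per factor. The next result shows that this is unavoidable, even with complete data and exponential manipulated durations.

**Theorem 5**
There is an absolute constant $C_0$ with the following property. For every $N\ge1$, there are two models with $d=2$, $M=5$ and $\psi\equiv1$, satisfying $(A_1)$–$(A_3)$ with $\ell=C_0N$, such that:

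1. in both, $D_1$ and $D_2$ are exponential with rates $x_1,x_2\in\{1,\dots,N+1\}$, independent of each other and of the hidden vector;
2. processes $1$ and $2$ are sequential in the first model and concurrent in the second;
3. the law of $T$ is the same in both models at all $(N+1)^2$ combinations of levels.

All five durations are independent in the first model. The hidden durations may be dependent in the second.

*Proof*
Put $m=N+1$, $t_0=0$ and $x^0=(1,1)$. The first order consists of $1\prec2$, $1\prec4$ and $5\prec2$. It is an incomplete Wheatstone bridge, in parallel with process $3$. The second order omits $1\prec2$. The corresponding functions are
$$\Phi=\max(\Phi',\,u_1+u_2),\qquad \Phi'=\max(u_3,\ u_1+u_4,\ u_2+u_5).$$
In the first model, let $D_3,D_4,D_5$ be independent, with gamma density $g(z)=g_0z^{\alpha-1}e^{-z/4}$ and distribution function $G$. The shape $\alpha\ge1$ is chosen below. In the second model they will have joint density $g(z)g(v)g(w)-\sigma(z,v,w)$.

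*Step 1: moment equations.* With the durations of the first model and rates $(k,l)$, the substitution $b=t-u_1$, $c=t-u_2$ gives
$$\mathbb P[\Phi'(D)\le t]-\mathbb P[\Phi(D)\le t]=e^{-(k+l)t}J_{kl}(t), \tag{11}$$
where
$$J_{kl}(t)=G(t)\iint_{b,c\ge0,\ b+c\le t}kl\,e^{kb+lc}\,G(b)G(c)\,db\,dc .$$
We use this formula for $0\le k,l\le m$. It vanishes when $kl=0$. Its derivative is $J_{kl}'(z)=\omega_z(kl\,e^{kb+lc})$, where $\omega_z$ is the positive measure on the triangle $\{b,c\ge0,\ b+c\le z\}$ defined by
$$\omega_z(F)=g(z)\iint_{b+c\le z}F(b,c)G(b)G(c)\,db\,dc+G(z)\int_0^zF(b,z-b)G(b)G(z-b)\,db .$$

Suppose that $\sigma$ is integrable, is supported in $\{0\le v,w\le z\}$, and satisfies
$$\iint\sigma(z,v,w)e^{kv+lw}\,dv\,dw=J_{kl}'(z),\qquad 0\le k,l\le m,\quad z>0. \tag{12}$$
Then $\sigma$ has total mass zero. Expanding the product below, we also get
$$\int_0^t\!\!\iint\sigma(z,v,w)\big(1-e^{-k(t-v)}\big)\big(1-e^{-l(t-w)}\big)\,dv\,dw\,dz=e^{-(k+l)t}J_{kl}(t).$$
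Subtracting $\sigma$ from the hidden density thus lowers $\mathbb P[\Phi'(D)\le t]$ by exactly (11), for every $t$. It remains to solve (12) with $|\sigma|\le\frac12\,g\otimes g\otimes g$.

*Step 2: a solution.* Let
$$\Pi(y,\bar y)=\sum_{p=0}^m(2p+1)P_p(2y-1)P_p(2\bar y-1),$$
where the $P_p$ are the Legendre polynomials. This kernel reproduces polynomials of degree at most $m$ by integration over $\bar y\in[0,1]$. The coefficients of $P_p(2y-1)$ have absolute sum at most $8^p$. Hence $|\partial_y\Pi|\le C_1^m$ on $[0,5]\times[0,1]$, for an absolute constant $C_1$.

Fix $z>0$, and put
$$s=\min(z,1),\qquad I_z=[z-s/4,\ z],\qquad y(b)=\frac{1-e^{b-z}}{1-e^{-s/4}} .$$
We have $1-e^{-s/4}\ge s/5$ and $1-e^{-z}\le s$. So $y$ maps $I_z$ onto $[0,1]$ and $[0,z]$ into $[0,5]$, and $|y'(b)|\le5e^{b-z}/s$.

Set $R_z(b,v)=\Pi(y(b),y(v))\,|y'(v)|$. For $0\le k\le m$, the function $e^{kb}$ is a polynomial of degree $k$ in $y(b)$. Therefore, for $b\in[0,z]$,
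$$\int_{I_z}\partial_bR_z(b,v)\,e^{kv}\,dv=ke^{kb},\qquad \sup_{v\in I_z}|\partial_bR_z(b,v)|\le25\,C_1^m\,s^{-2}e^{b-z}. \tag{13}$$
Define
$$\sigma(z,v,w)=\mathbb 1_{\{v,w\in I_z\}}\int\partial_bR_z(b,v)\,\partial_cR_z(c,w)\ \omega_z(db,dc).$$
The identity in (13) gives (12).

*Step 3: positivity.* On the support of $\omega_z$, we have $e^{b+c-2z}\le e^{-z}$ and $bc\le z^2/4$. Since $g(z)\le g_0z^{\alpha-1}$ and $G(b)\le g_0b^\alpha$, the mass of $\omega_z$ is at most $2g_0^3z^{3\alpha+1}4^{-\alpha}$. By (13),
$$|\sigma(z,v,w)|\le1250\,C_1^{2m}s^{-4}e^{-z}\,g_0^3\,z^{3\alpha+1}4^{-\alpha}.$$
For $v,w\in I_z\subset[3z/4,z]$,
$$g(z)g(v)g(w)\ge g_0^3\,z^{3\alpha-3}(9/16)^\alpha e^{-3z/4}.$$
Consequently,
$$\frac{|\sigma(z,v,w)|}{g(z)g(v)g(w)}\le1250\,C_1^{2m}\,(4/9)^\alpha\,\sup_{z>0}\big(\max(1,z)^4e^{-z/4}\big).$$
This is at most $1/2$ when $\alpha=C_2m$, for a large absolute constant $C_2$.

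Both models satisfy $(A_3)$ with $\kappa=3\alpha+2$ and $L=4$. Thus $\kappa+\log_2L\le C_0N$ for an absolute constant $C_0$. They satisfy $(A_1)$ and $(A_2)$ with $r_i(k,u)=ke^{-(k-1)u}$. □

By Theorems 1 and 5, the number of levels that two factors need for identification over the class $(A_1)$–$(A_3)$ is of exact order $\ell$ as $\ell\to\infty$.

By linearity, the two models also agree when $D_1$ and $D_2$ are arbitrary independent mixtures of the $N+1$ exponential laws. Without linear independence, even a continuum of levels may therefore fail to identify the architecture.

## 5. Application to handwritten word production

In [14], image agreement, image variability, name agreement and age of acquisition index perceptual analysis, semantic retrieval, lexical selection and orthographic encoding. Suppose that each covariate selectively influences the corresponding process in a network of the form (1).

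The hypothesis that the four processes run one after another states that all six pairs are sequential. Under the assumptions of Theorem 1 or Theorem 3, the recorded reaction times determine whether it is true. This holds without knowledge of the other processes involved, such as phonological or motor ones. Under the assumptions of Theorem 4, they also determine the regression $x_i\mapsto\mathbb E[D_i\mid X_i=x_i]$ of each process duration, in units of time.

The participants in [14] are clustered by prediction error. Theorem 2 allows them to be grouped by the arrangement of their processes.

**Corollary 1**
Consider a fixed finite set of participants, each with their own network, duration laws and propensity score, and each satisfying the assumptions of Theorem 2. Group together those whose estimated architectures after $n$ trials coincide. Almost surely, for all large $n$, the groups are exactly the classes of participants with the same architecture.

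*Proof*
Apply Theorem 2 to each participant. □

We have not reanalyzed the data of [14], and our results give no guarantee at the sample sizes of ordinary experiments. For four exponential stages, Theorem 1 already asks for 34 levels per factor. The statistic also relies on the fastest responses, so the constant $n_0$ of Theorem 2 may be very large.

## 6. Conclusion

Under either set of assumptions in Section 2, a regression of reaction times determines which manipulated processes are sequential and which are concurrent. The critical-path network may have any shape, and neither long prolongations nor knowledge of the propensity score is needed. In the first class, the ambiguity created by Wheatstone bridges is governed by the number of levels: it can be exact when this number is a small multiple of $\ell$, and it disappears from $7\ell+5$ levels onward.

Three questions remain open. The first is whether the results extend to networks with OR gates and to the general selective influence of [4]. The second is whether fewer levels suffice when all durations are independent, since the concurrent model of Theorem 5 uses dependence among hidden durations. The third is the minimax sample size for deciding whether a pair is sequential.
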